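# Local Generators of Lévy Area: Exact in Dimension Four Implies Exact in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** High order SDE solvers need samples of Lévy area, and the inexpensive generators used for this purpose are usually *local*. One fixed rule computes the entry $(i,j)$ from noise attached to the coordinates $i$ and $j$, noise attached to the pair, and shared noise. Such a rule runs in every dimension, although it can be trained or tested in only a few.

We prove that a local generator with the correct joint law of increments and areas in dimension four has the correct law in every dimension. In fact, its output is almost surely the Lévy area of independent Brownian motions encoded in its own noise. The rule need only be measurable. For local generators of all iterated integrals of length at most $N\ge2$, dimension $N+2$ suffices and dimension $N$ does not. Dimension $N+1$ is left open.

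We also treat inexact local generators. A uniform error $\delta$ in the eight-dimensional characteristic function implies an error of at most $4d^{5/2}\delta^{1/4}$ in dimension $d$. A small 2-Wasserstein error in dimension four yields one coupling with Brownian motion under which all entries are close in $L^2$, uniformly in the dimension. The modulus in this last result is not explicit, and we show that it cannot be a power.

## 1 Introduction

Monte Carlo methods for a stochastic differential equation (SDE)
$$dX_t=g_0(X_t)\,dt+\sum_{i=1}^d g_i(X_t)\,dW^i_t$$
replace the Brownian motion $W$ on each time step by finitely many random variables. Increments alone give strong order $1/2$ in general [CC80]. Higher order schemes use iterated integrals, which by scaling need only be generated on $[0,1]$.

**Definition 1.1.** Let $W^1,W^2,\dots$ be independent Brownian motions and let $W^0_t=t$. For a word $u=i_1\cdots i_n$, set
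$$S^u_{s,t}=\int_{s<t_1<\dots<t_n<t}\circ\,dW^{i_1}_{t_1}\cdots\circ dW^{i_n}_{t_n},\qquad S^u=S^u_{0,1}.$$
The *Lévy area* is the antisymmetric array $A^{ij}=\frac12(S^{ij}-S^{ji})$.

Methods for generating $A$ include the planar algorithm of Gaines and Lyons [GL94], truncated series with tail corrections [KP92, MR22, FH23], and moment matching [Dav14, Fos24]. Jelinčič, Tao, Turner, Cass, Foster and Ni [Jel+23] introduced a learned generator, LévyGAN. Its "Pair-net" applies a single network to each pair of coordinates, and it is trained to be invariant under Chen's relation.

They trained with $d=4$ and observed good performance with $d=8$. However, their theory concerns only the training dimension, and they caution that accuracy may deteriorate above it. The same issue arises for any rule fitted on a few coordinates. The joint law of four coordinates does not obviously say anything about a cycle $A^{12}A^{23}\cdots A^{k1}$ with $k>4$.

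We therefore ask whether one fixed dimension can certify a generator in all dimensions.

### 1.1 Our contributions

All our results concern local generators (Definition 2.1). This class contains the Pair-net and allows arbitrary measurable rules and infinite-dimensional noise.

1. **Dimension four suffices** (Theorem 3.1). If the joint law of increments and areas is exact for $d=4$, then the output is almost surely that of genuine Brownian paths, one for each coordinate.
2. **Errors extrapolate** (Theorems 4.1 and 4.2). We give an explicit bound, polynomial in $d$, in terms of the characteristic function error in dimension eight. We also give a non-explicit bound, uniform in $d$, in terms of the Wasserstein error in dimension four.
3. **Chen invariance in dimension four identifies the law in all dimensions** (Corollary 4.4). This holds for standard Gaussian increments and centred, square integrable areas. No finite ReLU Pair-net achieves exact invariance (Corollary 4.5).
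4. **Dimension $N+2$ suffices for all integrals of length at most $N$** (Theorem 5.1). Dimension $N$ does not, so this threshold is within one of the best possible.

The closest ideas we know come from two areas. In graph limit theory, an object determined by finitely many subgraph densities is called finitely forcible [LS11]. The basic example is the four-cycle criterion for quasi-randomness [CGW89]. Here we prescribe a whole law on finitely many vertices.

In probability, arrays invariant under rotations in *every* dimension were classified by Aldous and Kallenberg [Ald81, Kal05]. Our hypotheses concern one dimension only. We borrow the device of duplicating variables from these areas, notably from Kingman's treatment of spherically symmetric sequences [Kin72]. The reduction of the area's characteristic function to planar blocks is also known [HS83, DO26]. To our knowledge, Lemma 3.2 and the resulting extrapolation theorems are new.

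### 1.2 Outline and Common Notation

Section 2 defines local generators and Section 3 proves the main theorem. Section 4 treats approximation and training, and Section 5 treats higher integrals. Longer proofs are in the appendices. We use the following notation.

1. Generated quantities carry a tilde. A superscripted $W^i$ without a time denotes the increment $W^i_1$.
2. $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm and $\mathcal W_2$ is the 2-Wasserstein distance.
3. On $L^2[0,1]$, let $Jf(t)=\int_0^tf$ and $K=\frac12(J-J^*)$. The functions $e_\omega(t)=e^{\mathrm i\omega t}$, with $\omega$ an odd multiple of $\pi$, form an orthonormal basis, and $Ke_\omega=e_\omega/(\mathrm i\omega)$.

## 2 Local Generators

Let $(\xi_E)$ be independent random variables in standard Borel spaces, indexed by the finite sets $E\subset\{1,2,\dots\}$. Assume that the law of $\xi_E$ depends only on $|E|$. Write $\zeta=\xi_\emptyset$, $\xi_i=\xi_{\{i\}}$, $\xi_{ij}=\xi_{\{i,j\}}$ and $\mathcal G_I=\sigma(\xi_E:E\subset I)$.

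**Definition 2.1.** A *local area generator* is an array
$$\tilde W^i=f(\zeta,\xi_i),\qquad \tilde A^{ij}=-\tilde A^{ji}=g(\zeta,\xi_i,\xi_j,\xi_{ij})\quad(i<j),$$
where $f$ and $g$ are measurable.

A *local generator of depth $N$* is an array $(\tilde S^u)_{|u|\le N}$ in which $\tilde S^u$ is a measurable function of $(\xi_E)_{E\subset I}$, where $I$ is the set of nonzero letters of $u$. Words related by an increasing relabelling use the same function of the relabelled noise.

A generator is *exact in dimension $d$* if its output on the coordinates $1,\dots,d$ has the Brownian law. It is *pathwise exact* if there is a measurable map $\beta$ such that:

- the paths $B^i=\beta(\zeta,\xi_i)$ are independent Brownian motions, independent of $\zeta$;
- every output equals the corresponding integral of $B$ almost surely.

Truncated Fourier and polynomial expansions are local, as are the approximations of Davie and Foster used as baselines in [Jel+23]. For LévyGAN, $\zeta$ is the global sign. The variable $\xi_i$ contains the increment, space-time area, latent vector and sign of coordinate $i$. We do not assume that the network is antisymmetric.

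Every local generator is *contractable*: its law is unchanged on passing to an increasing subsequence of the coordinates. Conversely, every contractable array indexed by finite sets has the law of a local generator [Kal05, Chapter 7]. Thus locality just says that any $d$ coordinates, taken in order, look like the first $d$.

### 2.1 Duplication

Let $I$ and $D$ be disjoint finite sets, and let $F,G$ be square integrable functions of the output on $I\cup D$. Insert a new index immediately after each element of $D$, renumbering if necessary. Let $G'$ be $G$ computed with the new indices in place of $D$. The original and new outputs are conditionally i.i.d. given $\mathcal G_I$, so
$$\mathbb E\Big[\mathbb E[F\mid\mathcal G_I]\;\overline{\mathbb E[G\mid\mathcal G_I]}\Big]=\mathbb E\big[F\,\overline{G'}\big].\tag{1}$$
The left side is therefore determined by the law in dimension $|I|+2|D|$.

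We also use the following elementary fact. If $V,V'$ are conditionally i.i.d. given $\mathcal G$ and unconditionally independent, then $V$ is independent of $\mathcal G$. Indeed, $\mathbb E[h(V)\mid\mathcal G]$ has variance zero for every bounded $h$.

### 2.2 Symmetrisation

Call a generator *equivariant* if permuting the indices of its noise permutes its output accordingly. Any local generator can be made equivariant. Append an independent uniform variable $U_i$ to each $\xi_i$, and order the coordinates by $U_i$ when applying the rules. In each dimension, this relabels the output by an independent uniform permutation, so it preserves exactness.

**Lemma 2.2.** *Consider a local area generator, or a local generator of depth at least two. If its symmetrisation is pathwise exact, then so is the original generator.*

*Proof.* Let $B^i=\beta(\zeta,\xi_i,U_i)$ be the paths of the symmetrisation. Take an independent copy $U_1'$ of $U_1$, and set $B'=\beta(\zeta,\xi_1,U_1')$ and $Y=B^1-B'$.

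On the event $U_2>\max(U_1,U_1')$, the areas of $(B^1,B^2)$ and $(B',B^2)$ agree. Given $(\zeta,\xi_1,U_1,U_1')$, this event has positive probability. Under the same conditioning, the difference of the two areas is centred Gaussian with variance $\int_0^1(Y_t-\frac12Y_1)^2dt$. This variance must vanish, and $Y_0=0$ then gives $Y\equiv0$.

So $\beta$ almost surely does not depend on its last argument. For each $d$, condition on the event $U_1<\dots<U_d$, which is independent of the original noise. ∎

## 3 Exactness in Dimension Four

**Theorem 3.1.** *A local area generator that is exact in dimension four is pathwise exact. In particular, it is exact in every dimension.*

We will reconstruct the paths one coefficient at a time. Let $\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$, and put $c^i_k=\int_0^1\ell_k\,dW^i$. These are independent standard Gaussians, and $c^i_0=W^i$. The polynomial expansion of Lévy area [FH23] reads
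$$A^{ij}=\sum_{k\ge1}a_k\big(c^i_{k-1}c^j_k-c^i_kc^j_{k-1}\big),\qquad a_k=\frac1{2\sqrt{4k^2-1}},\tag{2}$$
with convergence in $L^2$. Setting $a_0=0$, it gives
$$\mathbb E\big[A^{ij}c^j_k\,\big|\,(W^i_t)_{t\le1}\big]=a_kc^i_{k-1}-a_{k+1}c^i_{k+1}.\tag{3}$$

Thus a coefficient of coordinate $j$ reveals the next coefficient of coordinate $i$. The difficulty is that averaging over $j$ uses up a coordinate, and only four are available. The following lemma recovers the regression coefficient jointly with *all* the variables already known, so that no coordinate is lost.

Call $(\mathcal G,Z,V,R,V',R')$ a *system* if $Z$ is a $\mathcal G$-measurable random vector and the pairs $(V,R),(V',R')\in\mathbb R^m\times\mathbb R^2$ are conditionally i.i.d. given $\mathcal G$. Its *regression matrix* is $H=\mathbb E[RV^{\mathsf T}\mid\mathcal G]$.

**Lemma 3.2 (Transfer of coefficients).** *Consider a reference system in which $(V,R)$ is conditionally centred Gaussian, $V$ has identity conditional covariance, and $\mathbb Ee^{c|R|}<\infty$ for some $c>0$. If another system has the same law of $(Z,V,R,V',R')$, then it has the same law of $(H,Z,V,R,V',R')$.*

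No conditional Gaussianity is assumed of the second system. The proof is in Appendix A.

*Proof of Theorem 3.1.* By Lemma 2.2, we may assume equivariance. Following (3), define functions of $(\zeta,\xi_i)$ by
$$\tilde c^i_0=\tilde W^i,\qquad a_{k+1}\tilde c^i_{k+1}=a_k\tilde c^i_{k-1}-\mathbb E\big[\tilde A^{ij}\tilde c^j_k\mid\zeta,\xi_i\big],\qquad j\ne i.\tag{4}$$
These functions do not depend on the choice of $i$ and $j$. The induction below shows at each stage that $\tilde c^j_k$ is Gaussian, so the next conditional expectation exists.

Let $P(k,l)$ be the statement that the following variables jointly have the Brownian law:
$$\tilde A^{13},\ \tilde A^{14},\ \tilde A^{23},\ \tilde A^{24},\qquad(\tilde c^1_r,\tilde c^2_r)_{r\le k},\qquad(\tilde c^3_r,\tilde c^4_r)_{r\le l}.$$
The hypothesis gives $P(0,0)$. Exchanging $\{1,2\}$ with $\{3,4\}$ shows that $P(k,l)$ and $P(l,k)$ are equivalent.

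Assume $P(k,l)$. Apply Lemma 3.2 with
$$\mathcal G=\sigma(\zeta,\xi_1,\xi_2),\quad Z=(\tilde W^1,\tilde W^2),\quad V=(\tilde c^3_r)_{r\le l},\quad R=(\tilde A^{13},\tilde A^{23}),$$
and with $(V',R')$ taken from coordinate 4. The reference system consists of the corresponding Brownian variables, conditioned on the first two paths. There $(V,R)$ is a vector of Wiener integrals against $W^3$, and Lévy area has an exponential moment.

By (4), the coefficients $(\tilde c^1_r,\tilde c^2_r)_{r\le l+1}$ are linear functions of $Z$ and the regression matrix. By (3), the same functions give the Brownian coefficients. Hence $P(k,l)$ implies $P(l+1,l)$, and therefore $P(l,l+1)$. By induction, $P(k,k)$ holds for every $k$.

The sequences $\tilde c^1$ and $\tilde c^3$ are thus independent standard Gaussian sequences. They are conditionally i.i.d. given $\zeta$, so each is independent of $\zeta$. Consequently
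$$B^i_t=\sum_{k\ge0}\tilde c^i_k\int_0^t\ell_k(s)\,ds$$
are independent Brownian motions, independent of $\zeta$, and $B^i_1=\tilde W^i$.

Finally, the $L^2$ distance between $\tilde A^{13}$ and the $k$-th partial sum of (2), evaluated at $\tilde c$, has its Brownian value by $P(k,k)$. This value tends to zero. So $\tilde A^{13}$ is the area of $(B^1,B^3)$, and equivariance gives the same for every pair. ∎

**Remark 3.3.** The proof applies to any series of the form (2) with nonzero, square summable coefficients. Deleting the first term of (2) gives the result for the space-time area and bridge area, which is the pair that the Pair-net models.

**Remark 3.4.** No finite list of moments can replace the hypothesis. In (2), one may substitute independent, finitely supported variables that match any prescribed number of Gaussian moments.

## 4 Approximate Generators

### 4.1 Characteristic functions

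The discriminator in [Jel+23] is based on characteristic functions. For $\theta=(\mu,\Lambda)$, with $\mu\in\mathbb R^d$ and $\Lambda$ antisymmetric, put
$$\Phi(\theta)=\mathbb E\exp\Big(\mathrm i\sum_i\mu_iW^i+\mathrm i\sum_{i<j}\Lambda_{ij}A^{ij}\Big),\qquad|\theta|^2=\sum_i\mu_i^2+\sum_{i<j}\Lambda_{ij}^2 .$$
Define $\tilde\Phi$ in the same way for the generator. Let $\Delta_d(\rho)$ be the supremum of $|\tilde\Phi-\Phi|$ over the frequencies in dimension $d$ with $|\theta|\le\rho$.

**Theorem 4.1.** *For every local area generator, every $d\ge2$ and every $\rho\in(0,\infty]$,*
$$\Delta_d(\rho)\le4\,d^{5/2}\,\Delta_8(2\rho)^{1/4}.$$
*The same bound holds for areas alone, with $\mu=0$ imposed on both sides.*

No moment assumption is needed. The proof is in Appendix B.

In particular, when increments are ignored, dimension eight still determines the law of the areas in all dimensions. Dimension three does not. To see this, multiply the Brownian areas $A^{ij}$, $i<j$, by independent fair signs. This preserves the spherically symmetric law of $(A^{23},A^{31},A^{12})$. However, it changes $\mathbb E[A^{12}A^{23}A^{34}A^{41}]$ from $\operatorname{tr}K^4=1/48$ to zero.

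### 4.2 A coupling that is uniform in the dimension

**Theorem 4.2.** *There is a nondecreasing function $\varpi$, with $\varpi(\varepsilon)\to0=\varpi(0)$ as $\varepsilon\downarrow0$, that has the following property. If a local area generator has $\mathcal W_2$ error at most $\varepsilon$ in dimension four, then its entire output can be coupled with independent Brownian motions so that*
$$\sup_i\|\tilde W^i-W^i\|_2\le\varpi(\varepsilon),\qquad\sup_{i<j}\|\tilde A^{ij}-A^{ij}\|_2\le\varpi(\varepsilon).$$

So distributional accuracy in four dimensions makes a local generator a strong approximation in all dimensions. The function $\varpi$ does not depend on the architecture or on the size of the noise. There is, however, a limit to its rate.

**Proposition 4.3.** *Theorem 4.2 is false with $\varpi(\varepsilon)=C\varepsilon^\alpha$, for any $C,\alpha>0$. This remains so if four is replaced by any fixed dimension.*

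Both results are proved in Appendix C.

### 4.3 Chen training

Let $\nu$ be a four-dimensional law with standard Gaussian increment and centred, square integrable area. For independent samples $(w,a)$ and $(w',a')$ from $\nu$, let $T\nu$ be the law of
$$\Big(\tfrac1{\sqrt2}(w+w'),\ \tfrac12(a+a')+\tfrac14(w\otimes w'-w'\otimes w)\Big).$$
Let $\mathcal W_c$ be the $\mathcal W_2$ distance restricted to couplings in which the increments coincide. The *Chen error* is $\varepsilon_{\rm Chen}=\mathcal W_c(\nu,T\nu)$.

The map $T$ fixes the Brownian law $\nu_*$ and contracts $\mathcal W_c$ by $2^{-1/2}$, since it averages two independent centred errors. The triangle inequality then gives the Chen error bound of [Jel+23],
$$\mathcal W_c(\nu,\nu_*)\le(2+\sqrt2)\,\varepsilon_{\rm Chen}.$$
Combining this with Theorems 3.1 and 4.2 gives the following.

**Corollary 4.4.** *Consider a local area generator with independent standard Gaussian increments and centred, square integrable areas. Let $\varepsilon_{\rm Chen}$ be its Chen error in dimension four. Then the conclusion of Theorem 4.2 holds with $\varepsilon=(2+\sqrt2)\varepsilon_{\rm Chen}$. If $\varepsilon_{\rm Chen}=0$, the generator is pathwise exact.*

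Theorem 3.1 also restricts which architectures can be exact. The output of an exact generator almost surely does not depend on the pair noise $\xi_{ij}$, and its rule cannot be piecewise polynomial.

**Corollary 4.5.** *Suppose that each $\xi_i$ consists of a standard Gaussian vector in $\mathbb R^n$ and an independent variable with finitely many values. Let $\tilde A^{ij}=g(\zeta,\xi_i,\xi_j)$ for $i<j$. Assume that, for each value of the other arguments, $g$ is continuous in the Gaussian arguments and polynomial on each cell of a finite polyhedral partition. Then the generator is not exact in dimension four.*

The proof is in Appendix D. The corollary covers bridge-flipped Pair-nets with ReLU or leaky ReLU activations, of any finite width, depth and noise size. Their four-dimensional Chen error is therefore always positive.

## 5 Other Integrals of Brownian Motion

Schemes of higher order need longer words, including words with time letters and repeated letters.

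**Theorem 5.1.** *Let $N\ge2$.*

1. *A local generator of depth $N$ that is exact in dimension $N+2$ is pathwise exact.*
2. *There is a function $\varpi_N$, tending to zero at zero, such that every local generator of depth $N$ with $\mathcal W_2$ error at most $\varepsilon$ in dimension $N+2$ has a coupling with Brownian motion satisfying $\sup_{|u|\le N}\|\tilde S^u-S^u\|_2\le\varpi_N(\varepsilon)$.*
3. *Some local generator of depth $N$ is exact in dimension $N$ but not in dimension $N+2$.*

Part 1 is proved in Appendix E and part 2 in Appendix C.

*Proof of part 3.* Let each $\xi_i$ be a Brownian path, and start from the true integrals. For each set $I$ of size $N$, consider the integrals whose words are orderings of $I$. Use $\xi_I$ to resample them from their conditional law given all other integrals of length at most $N$ with letters in $I\cup\{0\}$. This generator is local and exact in dimension $N$.

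By Hörmander's theorem [Nua06], the truncated log-signature has a density once its deterministic time coordinate is removed. The conditional law above is therefore not a point mass. Hence the output is not a function of $\zeta$ and the $\xi_i$ alone, so it is not pathwise exact. Now apply part 1. ∎

## 6 Conclusion and Open Directions

For local generators, the law of a few coordinates determines the whole array and forces it to come from Brownian paths. The dimension four used to train LévyGAN is enough for this. Our results concern what a small error implies. They do not show that a training algorithm will achieve one.

We have not decided whether dimension three suffices for increments and areas, or more generally whether $N+1$ suffices at depth $N$. For areas alone, the smallest sufficient dimension lies between four and eight. An explicit modulus in Theorem 4.2 would also be useful, and we do not expect the exponents in Theorem 4.1 to be optimal.

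## A Proof of the Transfer Lemma

Tildes refer to the second system. There $\tilde V$ and $\tilde V'$ are independent standard Gaussians, so $\tilde V$ is independent of $\tilde{\mathcal G}$ by Section 2.1. Both $H$ and $\tilde H$ have moments of all orders, by Jensen's inequality.

For $x\in\mathbb R^m$, put $\mathcal E_x(v)=\exp(\langle x,v\rangle-|x|^2/2)$. In each system, let $\mathbb P_x$ be the measure with density $\mathcal E_x(V)$. It agrees with $\mathbb P$ on $\mathcal G$. For a multi-index $\alpha\in\mathbb N_0^2$, set
$$M_\alpha(x)=\mathbb E_x[R^\alpha\mid\mathcal G].$$
Conditional independence gives
$$\mathbb E[M_\alpha(x)M_\gamma(y)]=\mathbb E\big[\mathcal E_x(V)R^\alpha\,\mathcal E_y(V')(R')^\gamma\big].$$
The right side is the same in both systems. Hence $M_\alpha(x)\mapsto\tilde M_\alpha(x)$ extends to a linear $L^2$ isometry $\mathcal U$ between the spans, and $\mathcal U1=1$.

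In the reference system, the change of measure translates the conditional law of $R$ by $Hx$. So $M_\alpha(x)$ is a polynomial in $x$ of degree at most $|\alpha|$, whose part of degree $|\alpha|$ is $(Hx)^\alpha$. Its coefficients lie in the domain of $\mathcal U$, by interpolation. Applying $\mathcal U$ shows that $\tilde M_\alpha(x)$ is also a polynomial of degree at most $|\alpha|$.

**Step 1: the leading terms.** We claim that
$$\mathcal U\big((Hx)^\alpha\big)=(\tilde Hx)^\alpha.\tag{5}$$
For $|\alpha|=1$, differentiate the affine function $s\mapsto\tilde M_\alpha(sx)$ at zero.

Now expand $\mathbb E_{sx}|\tilde R-s\tilde Hx|^2$. By the case just proved, each term is an inner product preserved by $\mathcal U$. Therefore
$$\mathbb E_{sx}|\tilde R-s\tilde Hx|^2=\mathbb E_{sx}|R-sHx|^2=\mathbb E|R|^2 .$$
So the $L^2(\mathbb P_{sx})$ norm of $\tilde R/s-\tilde Hx$ tends to zero as $s\to\infty$.

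Its $L^q(\mathbb P_{sx})$ norms remain bounded for every finite $q$. Indeed, $\tilde R$ has the same tilted law as $R$, and the law of $\tilde H$ is unaffected by the tilt. By Hölder's inequality, all these norms tend to zero. It follows that $s^{-|\alpha|}\tilde M_\alpha(sx)\to(\tilde Hx)^\alpha$ in $L^2$, which proves (5).

**Step 2: tilting is a translation.** By (5), every term in the expansion of $\mathbb E_x|\tilde R-\tilde Hx|^{2n}$ is an inner product preserved by $\mathcal U$. Thus
$$\mathbb E_x|\tilde R-\tilde Hx|^{2n}=\mathbb E|R|^{2n}\qquad\text{for all }x\text{ and }n.$$
Consequently $x\mapsto\mathbb E_x[(\tilde R-\tilde Hx)^\alpha\mid\tilde{\mathcal G}]$ is a bounded polynomial with values in $L^1$. It is therefore constant, and equal to $\mathbb E[\tilde R^\alpha\mid\tilde{\mathcal G}]$.

The conditional law of $\tilde R$ almost surely has an exponential moment, so its moments determine it. We obtain, for $t\in\mathbb R^2$,
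$$\mathbb E\big[\mathcal E_x(\tilde V)e^{\mathrm i\langle t,\tilde R\rangle}\mid\tilde{\mathcal G}\big]=e^{\mathrm i\langle t,\tilde Hx\rangle}\,\mathbb E\big[e^{\mathrm i\langle t,\tilde R\rangle}\mid\tilde{\mathcal G}\big].\tag{6}$$
The same identity holds in the reference system.

**Step 3: the joint law.** For bounded measurable $\psi$ and a $2\times m$ matrix $\Theta$, define in each system
$$L(\Theta,x,y)=\mathbb E\Big[\psi(Z)\,e^{\mathrm i\langle\Theta,H\rangle}\,\mathcal E_x(V)\,\mathcal E_y(V')\,e^{\mathrm i\langle t,R\rangle+\mathrm i\langle t',R'\rangle}\Big].$$
Suppose that $t,t'\in\mathbb R^2$ are linearly independent. Then $\Theta=tx_0^{\mathsf T}+t'y_0^{\mathsf T}$ for some $x_0,y_0\in\mathbb R^m$. Conditional independence and (6) give, in both systems,
$$L(\Theta,x,y)=L(0,x+x_0,y+y_0).$$
The right side does not involve $H$, so it is the same in the two systems. By continuity, the two values of $L$ agree for all $t,t'$. Uniqueness of Fourier and Laplace transforms completes the proof. ∎

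## B Proof of the Characteristic Function Bound

Put $\delta=\Delta_8(2\rho)$, so that $\delta\le2$. An orthogonal matrix acts on frequencies by $O\theta=(O\mu,O\Lambda O^{\mathsf T})$. This action preserves $|\theta|$ and $\Phi(\theta)$.

**Step 1: one rotation.** Let $O$ be a rotation in the plane of two coordinates $a,b$. Write $\theta=\theta_0+\theta_1$, where $\theta_1$ consists of the entries involving $a$ or $b$. Then $O\theta=\theta_0+O\theta_1$.

Let $I$ be the set of remaining coordinates, and let $F$ be the conditional characteristic function of the output given $\mathcal G_I$. The factor contributed by $\theta_0$ is $\mathcal G_I$-measurable and has modulus one. Hence
$$|\tilde\Phi(\theta)-\tilde\Phi(O\theta)|^2\le\mathbb E|F(\theta_1)-F(O\theta_1)|^2 .$$
By (1), the right side is a signed sum of four values $\tilde\Phi(\theta')$. Each $\theta'$ places $\theta_1$ or $O\theta_1$ on $a,b$, and the negative of one of these on the copies $a',b'$. In particular, $|\theta'|\le\sqrt2|\theta|$.

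The corresponding Brownian sum is zero, because rotating $(W^a,W^b)$ preserves its conditional law given the other paths. Therefore
$$|\tilde\Phi(\theta)-\tilde\Phi(O\theta)|\le2\max_{\theta'}|\tilde\Phi(\theta')-\Phi(\theta')|^{1/2}.\tag{7}$$

**Step 2: reduction to eight coordinates.** Let $|\theta|\le\rho$, and fix one of the frequencies $\theta'$ above. Each of its nonzero entries involves the set $C=\{a,b,a',b'\}$. The other coordinates enter only through a matrix with fewer than $d$ rows and four columns.

By QR factorisation, at most $4d$ coordinate-plane rotations outside $C$ make all but at most four of these rows zero. Apply (7) to each such rotation. The resulting frequencies involve only $C$, the two rotated coordinates and their two copies. They have norm at most $2\rho$. By contractability, each rotation therefore changes $\tilde\Phi$ by at most $2\sqrt\delta$.

The final frequency involves at most eight coordinates. Thus
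$$|\tilde\Phi(\theta')-\Phi(\theta')|\le8d\sqrt\delta+\delta\le9d\sqrt\delta .$$
Inserting this in (7), any coordinate-plane rotation changes $\tilde\Phi(\theta)$ by at most $6\sqrt d\,\delta^{1/4}$.

**Step 3: planar blocks.** Some element of $SO(d)$ makes $\Lambda$ block diagonal, with blocks of size at most two. This element is a product of at most $d^2/2$ coordinate-plane rotations. Applying it changes $\tilde\Phi$ by at most $3d^{5/2}\delta^{1/4}$.

Disjoint blocks are conditionally independent given $\zeta$. At the block diagonal frequency we therefore have $\tilde\Phi=\mathbb E\prod_rF_r(\zeta)$ and $\Phi=\prod_r\Phi_r$, with at most $d$ factors, each of modulus at most one.

Here $|\mathbb EF_r-\Phi_r|\le\delta$, and (1) gives $\big|\mathbb E|F_r|^2-|\Phi_r|^2\big|\le\delta$. Hence $\mathbb E|F_r-\Phi_r|^2\le3\delta$. Altogether,
$$|\tilde\Phi(\theta)-\Phi(\theta)|\le3d^{5/2}\delta^{1/4}+d\sqrt{3\delta}\le4d^{5/2}\delta^{1/4}.$$
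If $\mu=0$, every frequency used above also has $\mu=0$. ∎

## C Proofs of the Coupling Results

### C.1 Theorem 4.2 and part 2 of Theorem 5.1

We treat both cases together and write $S^u$ for a generic entry. Take a sequence of generators, indexed by $n$, whose errors in the stated dimension tend to zero. Fix $\delta>0$. It suffices to find, for all large $n$, a coupling with every entrywise error at most $3\delta$.

Indeed, consider the supremum, over generators with error at most $\varepsilon$, of the infimal coupling error. It is finite, and the claim shows that it tends to zero with $\varepsilon$. Adding $\varepsilon$ to it gives the required modulus.

**Step 1: convergence in each dimension.** The arrays are tight in the product topology. Every subsequential limit is contractable, hence local by Kallenberg's theorem. It is exact in the stated dimension, so it is Brownian by Theorem 3.1 or part 1 of Theorem 5.1. Thus the arrays converge in law to the Brownian array. The squares of their entries are uniformly integrable, by $\mathcal W_2$ convergence.

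**Step 2: estimating the coefficients.** Choose $m$ and bounded Lipschitz functions $\Psi_u$ such that
$$\|S^u-\Psi_u(c_{\le m})\|_2<\delta .$$
Here $\Psi_u$ uses the coefficients $c^i_0,\dots,c^i_m$ of the coordinates in $u$. Only finitely many functions are needed, one for each pattern of word.

Let $Q$ be any infinite set of coordinates. By (3), the conditional law of large numbers and induction on $k$, each $c^i_k$ is measurable with respect to the increments and areas on $Q\cup\{i\}$. Use martingale convergence, density of bounded continuous functions and exchangeability. For each $\eta>0$, they give an integer $M$ and a bounded continuous $\varphi$ with
$$\big\|c^i_{\le m}-\varphi\big((W,A)|_{\{1,\dots,M,i\}}\big)\big\|_2<\eta\qquad(i>M).$$

Let $y^i$ be the same function of the generated array. Let $\eta=\eta_n$ tend to zero sufficiently slowly, with $M=M_n$. Step 1 then gives two conclusions for coordinates greater than $M_n$:

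- for $i\ne j$, the pair $(y^i,y^j)$ converges in law to a pair of independent standard Gaussian vectors;
- $\|\tilde S^u-\Psi_u(y)\|_2\le\delta+o(1)$, uniformly in $u$.

**Step 3: the coupling.** The variables $y^i$, $i>M_n$, are conditionally i.i.d. given $\mathcal G_{\{1,\dots,M_n\}}$. Call their conditional law $\nu_n$. For bounded continuous $h$, the first conclusion shows that $\nu_n(h)$ converges in $L^2$ to its Gaussian value. So $\nu_n$ converges weakly, in probability, to the standard Gaussian law.

Choose measurably an optimal coupling of $\nu_n$ with that law, for the cost $|x-x'|\wedge1$. Apply it to each $y^i$ using independent auxiliary randomness. The resulting vectors $c^i_{\le m}$ are independent standard Gaussians, and $\mathbb E[|y^i-c^i_{\le m}|\wedge1]\to0$. Complete them with independent Gaussian coefficients to form Brownian paths.

Since the $\Psi_u$ are bounded and Lipschitz, we obtain $\|\tilde S^u-S^u\|_2\le2\delta+o(1)$, uniformly over words on the coordinates greater than $M_n$. By contractability, the array on these coordinates has the law of the entire output. ∎

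### C.2 Proposition 4.3

In (2), give each $c^i_1$ the density $1+\sin(nx)$ with respect to the standard Gaussian law. Leave the other coefficients unchanged. This defines a local area generator.

In any fixed dimension, the Brownian vector $(W,c_1,A)$ has a Schwartz density $p(w,c,a)$. Indeed, it is an invertible linear image of $(W,\int_0^1W_t\,dt,A)$. The latter is nondegenerate in Malliavin's sense by Hörmander's condition [Nua06, Chapter 2].

The generator has density $\int p(w,c,a)\prod_i(1+\sin nc_i)\,dc$. This differs from the Brownian density by finitely many Fourier transforms of $p$ in $c$, at frequencies of size at least $n$. The difference, weighted by $|w|^2+|a|^2$, therefore has $L^1$ norm $O(n^{-r})$ for every $r$. Coupling the common mass identically shows that the $\mathcal W_2$ error is also $O(n^{-r})$ for every $r$.

Now suppose that a coupling has all entrywise errors at most $\eta\le1$. In both arrays, the averages over $j$ of $A^{1j}W^j$ converge in $L^1$ to $-a_1c^1_1$. By Cauchy–Schwarz, $\mathbb E|\tilde c^1_1-c^1_1|\le C\eta$. On the other hand,
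$$\mathbb E\sin(n\tilde c^1_1)-\mathbb E\sin(nc^1_1)=\mathbb E\sin^2(nc^1_1)\longrightarrow\tfrac12 .$$
Since $\sin(nx)$ is $n$-Lipschitz, $\eta\ge c/n$ for large $n$. This rules out every power modulus. ∎

## D Piecewise Polynomial Generators

We prove Corollary 4.5. Suppose the generator is exact in dimension four. By Theorem 3.1, for almost every $\zeta$ the integral operator with kernel $g(\zeta,\cdot,\cdot)$ has the same nonzero singular values as $K$. These are $1/((2k-1)\pi)$, each taken twice, so the operator is not trace class.

The finitely valued inputs split this operator into finitely many blocks. To reach a contradiction, it is enough to show that a continuous, piecewise polynomial kernel $F(x,y)$ is trace class on Gaussian $L^2(\mathbb R^n)$.

We use Macaev's theorem on triangular truncation [GK70]. For real measurable functions $a,b$, multiplication of kernels by $\mathbf 1\{a(x)<b(y)\}$ is bounded on the Schatten class $\mathfrak S_q$ for $1<q<\infty$.

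A polynomial kernel has finite rank, and the indicator of a polyhedron is almost everywhere a finite product of such truncations. Since $F$ is continuous, its weak derivatives $\partial_{x_l}F$ are also piecewise polynomial. Hence $F$ and all the $\partial_{x_l}F$ belong to $\mathfrak S_q$ for every $q>1$.

Let $\mathcal N=\sum_l\partial_l^*\partial_l$ be the Ornstein–Uhlenbeck number operator. Its eigenvalue $k$ has multiplicity $O(k^{n-1})$, and $(1+\mathcal N)^{-1/2}\partial_l^*$ is bounded. So $(1+\mathcal N)^{-1}$ and $(1+\mathcal N)^{-1}\partial_l^*$ belong to $\mathfrak S_{2n+1}$. The identity
$$F=(1+\mathcal N)^{-1}F+\sum_{l=1}^n\big((1+\mathcal N)^{-1}\partial_l^*\big)(\partial_{x_l}F)$$
and Hölder's inequality for Schatten classes give $F\in\mathfrak S_1$. ∎

## E Proof of Exactness for Higher Integrals

We prove part 1 of Theorem 5.1. By Lemma 2.2, assume equivariance. The proof of Theorem 3.1 provides paths $B^i=\beta(\zeta,\xi_i)$. From now on $S^u$ denotes their integrals, and $Z^u=\tilde S^u-S^u$.

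Since $\|\tilde S^u\|_2=\|S^u\|_2$, we have
$$\mathbb E[Z^uS^u]=0\quad\Longrightarrow\quad Z^u=0.\tag{8}$$
The shuffle identities up to length $N$ hold almost surely for $\tilde S$, by exactness. In particular, $Z^i=Z^{ij}=0$ for nonzero letters $i,j$.

### E.1 Words with distinct nonzero letters

Let $3\le n\le N$. Take distinct nonzero letters $i,j,a$, and a word $v$ of $n-2$ further distinct nonzero letters. Put
$$P=S^{ia}S^{jav}-(S^{ija}+S^{jia})S^{av}.$$
Given all the paths except $B^a$, both products have mean $\int_0^1B^i_tB^j_tS^v_{t,1}\,dt$, by the isometry for Wiener integrals.

Let $I$ be the set of the $n$ letters other than $a$, so that $\mathbb E[P\mid\mathcal G_I]=0$. By (1) and exactness in dimension $n+2$, the same polynomial in $\tilde S$ satisfies
$$\mathbb E[\tilde P\mid\mathcal G_I]=0.\tag{9}$$
Define the multilinear form
$$z_n(f_1,\dots,f_n)=\mathbb E\Big[Z^{1\cdots n}\prod_{r=1}^n\int_0^1f_r\,dB^r\ \Big|\ \zeta\Big].$$
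The integral $S^{1\cdots n}$ lies in the closed span of these products. By (8) and equivariance, it suffices to show that $z_n=0$.

**The case $n=3$.** Take $v=k$. Subtract $\mathbb E[P\mid\mathcal G_I]=0$ from (9), and test against $\int f\,dB^i\int g\,dB^j\int h\,dB^k$ conditionally on $\zeta$. This gives
$$z_3(g,Jf,h)=z_3(f,g,J^*h)+z_3(g,f,J^*h).$$
The same argument applied to $S^{iak}S^a-S^{ia}S^{ak}$ gives $z_3(f,1,h)=0$. The shuffle identity for $S^iS^{jk}$ gives
$$z_3(f,g,h)+z_3(g,f,h)+z_3(g,h,f)=0.$$

The last relation shows that $z_3$ is symmetric in its outer arguments. It also turns the first relation into $z_3(g,Jf,h)=-z_3(g,J^*h,f)$. The functions $Jf-Kf$ and $J^*h+Kh$ are constant, so
$$z_3(g,Kf,h)=z_3(g,Kh,f).$$

Extend $z_3$ complex-linearly, and fix $e_{\omega_1},e_{\omega_2},e_{\omega_3}$. Let $y_r$ be the value of $z_3$ with $e_{\omega_r}$ in the middle and the other two functions outside. Our relations become
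$$\frac{y_1}{\omega_1}=\frac{y_2}{\omega_2}=\frac{y_3}{\omega_3},\qquad y_1+y_2+y_3=0.$$
A sum of three odd multiples of $\pi$ is nonzero. Hence every $y_r$ vanishes, and $z_3=0$.

**The case $n\ge4$.** By induction on $n$, all the integrals in $\tilde P$ except $\tilde S^{jav}$ are already identified. Thus (9) gives $\mathbb E[S^{ia}Z^{jav}\mid\mathcal G_I]=0$. Testing as before, we find $z_n(g,Jf,h_1,\dots,h_{n-2})=0$. Since $J$ has dense range, $z_n=0$.

### E.2 Time letters and repeated letters

We use induction on the *defect* of $u$, which is its length minus its number of distinct nonzero letters. Defect zero was treated above.

Otherwise, write $u=vjw$, where $j$ is zero or a repeated letter. Let $I$ be the set of nonzero letters of $u$, and take new letters $a,b$. The word $vaw$ has smaller defect, so
$$\tilde S^{vaw}=S^{vaw}=\int_0^1x_t\,dB^a_t,\qquad x_t=S^v_{0,t}S^w_{t,1}.$$

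Let $F$ be a square integrable function of already identified integrals on $I\cup\{a,b\}$. Exactness gives $\mathbb E[Z^uF]=0$. Since $Z^u$ is $\mathcal G_I$-measurable, it is orthogonal to $\mathbb E[F\mid\mathcal G_I]$. By (8), it remains to approximate $S^u$ in $L^2$ by such conditional expectations.

If $j=0$, then $S^u=\mathbb E[S^{vaw}S^a\mid\mathcal G_I]$, and we are done.

If $j\ne0$, set, for $\tau>0$,
$$T_\tau=\tau\cosh(\tau/2)\;\mathbb E\big[\sin(\tau A^{ab})\,S^{vaw}A^{jb}\mid\mathcal G_I\big].$$
For deterministic $f,g$, Gaussian integration over $B^b$ and then over $B^a$ gives
$$\mathbb E\Big[e^{\mathrm i\tau A^{ab}}\int f\,dB^a\int g\,dB^b\Big]=\frac{\mathrm i\tau}{\cosh(\tau/2)}\big\langle f,(1+\tau^2K^*K)^{-1}K^*g\big\rangle .$$
Apply this conditionally, with $f=x$ and $g(t)=B^j_t-\frac12B^j_1$. We obtain
$$T_\tau=\int_0^1x_t\Big(\int_0^1\kappa_\tau(t,s)\,dB^j_s\Big)dt,\qquad\kappa_\tau(t,s)=\frac{\tau\sinh\big(\tau(\frac12-|t-s|)\big)}{2\cosh(\tau/2)} .$$
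Here $\kappa_\tau$ is the kernel of $Q_\tau=\tau^2K^*K(1+\tau^2K^*K)^{-1}$. This operator multiplies $e_\omega$ by $\tau^2/(\tau^2+\omega^2)$, so it converges strongly to the identity as $\tau\to\infty$.

Let $D^j$ and $\delta^j$ be the Malliavin derivative and Skorokhod integral for $B^j$. The product rule [Nua06, Section 1.3] gives
$$T_\tau=\delta^j(Q_\tau x)+\int_0^1\!\!\int_0^1\kappa_\tau(t,s)\,D^j_sx_t\,ds\,dt.$$
The process $x$ lies in a finite sum of Wiener chaoses, on which $\delta^j$ is bounded. So the first term tends to $\delta^j(x)$ in $L^2$.

For the second term, note that $D^j_sS^v_{0,t}=\sum_{v=v'jv''}S^{v'}_{0,s}S^{v''}_{s,t}$ for $s<t$, with a similar formula for $S^w_{t,1}$ when $s>t$. Thus $D^j_sx_t$ extends continuously in $L^2$ to each of the closed triangles $s\le t$ and $s\ge t$. The kernel $\kappa_\tau$ has bounded absolute mass. This mass concentrates uniformly along the diagonal, with weight $\frac12$ on each side. Therefore, in $L^2$,
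$$T_\tau\longrightarrow\delta^j(x)+\tfrac12\mathbf 1_{\{v=v'j\}}S^{v'0w}+\tfrac12\mathbf 1_{\{w=jw'\}}S^{v0w'}.$$

This limit is $S^{vjw}$. To see this, expand $S^{vjw}$ in Itô integrals [KP92, Chapter 5]. The expansion runs over all ways of replacing disjoint adjacent pairs of equal nonzero letters by a time letter, with a factor $\frac12$ for each pair. The terms that leave the marked letter $j$ unpaired sum to $\delta^j(x)$. Those that pair it with its left or right neighbour give the other two terms.

Hence $\mathbb E[Z^uS^u]=0$, and (8) completes the induction. ∎
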